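\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Zb}{\mathbb Z}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The sharp form of von Neumann's inequality for tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Von Neumann's trace inequality gives the largest scalar product of two matrices with prescribed singular values. Its known extension to tensors treats one matricization at a time, and can overestimate the maximum by an arbitrarily large factor. We prove an inequality that couples all $D$ modes through an explicit one-dimensional integral. The new bound is the exact maximum when the largest mode is left free, or when the singular values have large multiplicities. For arbitrary spectra of unit tensors of side $n$, it gives the maximum up to $o(1)$ as soon as the squared singular values are $o(n^{-1/(D-1)})$, and this threshold is optimal. As applications, we classify the H\"older inequalities between Schatten norms of the matricizations, and we find the least distinguishable pair of multipartite quantum states with given local spectra.
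\end{abstract}

\section{Introduction}

\subsection{Background}

Von Neumann's inequality \cite{vN} solves an extremal problem: the largest scalar product of two matrices with singular values $s$ and $t$ is $\langle s,t\rangle$. The duality theory of unitarily invariant norms rests on the exactness of this answer, and so do the formulas of Lewis \cite{Lewis} for conjugates and subdifferentials.

A tensor with $D$ modes has $D$ vectors of singular values $\sigma^{(1)},\ldots,\sigma^{(D)}$ \cite{DDV}. Chr\'etien and Wei \cite{CW1} considered the bound
\begin{equation}\label{old}
\langle\Xc,\Yc\rangle\le\min_{d}\ \langle\sigma^{(d)}(\Xc),\sigma^{(d)}(\Yc)\rangle
\end{equation}
and studied when equality holds in all modes at once. Motivated by low rank recovery, they used it to carry the formulas of Lewis over to orthogonally decomposable and to symmetric tensors \cite{CW2,CW3}. In both classes, all modes have the same singular values. In general (\ref{old}) is not sharp, and to our knowledge the extremal problem has not been solved. One difficulty is that the set of possible singular values is itself complicated. It is studied in \cite{HU,HKU,DSD}, and its complex version is the quantum marginal problem of \cite{Klyachko}.

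Our starting point is the identity
\begin{equation}\label{id}
ab=\frac12\int_0^\infty\min(a,b/x)^2\,dx,\qquad a,b\ge0,
\end{equation}
which writes the right side of (\ref{old}) as a minimum of $D$ integrals. We prove that the minimum can be taken inside the integral (Theorem \ref{main}):
\begin{equation}\label{new}
\langle\Xc,\Yc\rangle\le\frac12\int_0^\infty\min_d\ \sum_i\min\Big(\sigma_i^{(d)}(\Xc),\frac{\sigma_i^{(d)}(\Yc)}{x}\Big)^2dx .
\end{equation}
We then construct tensors showing that (\ref{new}) is sharp. It is attained exactly in two general situations (Theorem \ref{exact}). For all spectra of unit tensors of side at most $n$, it is attained up to $33Dn^{1/(D-1)}\gamma$, where $\gamma$ is the largest squared singular value (Theorem \ref{spread}). The exponent $1/(D-1)$ cannot be lowered (Proposition \ref{threshold}). The construction also shows that every sufficiently spread tuple of singular values, with equal norms, comes from a real tensor.

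The proof of (\ref{new}) is variational and does not use the matrix inequality. The constructions combine three classical tools: Blackwell's comparison of experiments \cite{Blackwell,Torgersen}, Horn's theorem on diagonals \cite{Horn}, and a block version of the free supports used by Franz \cite{Franz}.

\subsection{Notations}

Tensors belong to $\Rb^{n_1\times\cdots\times n_D}$ with $D\ge3$, and $n=\max_dn_d$. Coordinates are numbered from $0$, and $e_0,e_1,\ldots$ is the canonical basis. We write $\Xc_{(d)}$ for the mode-$d$ matricization, $\times_d$ for the mode-$d$ product and $\|\cdot\|_F$ for the Frobenius norm. Inequalities, squares and minima $u\wedge v$ of vectors are taken entrywise. The conjugate of a function $F$ is $F^*(\Xc)=\sup_\Yc\{\langle\Xc,\Yc\rangle-F(\Yc)\}$. A stochastic matrix has nonnegative entries and column sums equal to one.

\section{Basics on tensors}

\subsection{Pairs of spectra}

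Let $\rho_d(\Xc)=\Xc_{(d)}\Xc_{(d)}^\top$. The vector $\sigma^{(d)}(\Xc)\in\Rb^{n_d}$ lists the square roots of its eigenvalues in nonincreasing order. The spectrum of $\Xc$ is the tuple $\sigma(\Xc)=(\sigma^{(1)}(\Xc),\ldots,\sigma^{(D)}(\Xc))$; we omit the factor $1/\sqrt D$ of \cite{CW2}.

\begin{definition}
A tuple $s=(s^{(1)},\ldots,s^{(D)})$ of nonnegative, nonincreasing vectors $s^{(d)}\in\Rb^{n_d}$ is \emph{admissible} if these vectors have the same Euclidean norm, and \emph{normalized} if this common norm is $1$. It is \emph{feasible} if it is the spectrum of a tensor.
\end{definition}

For feasible $s,t$, the quantity to be determined is
\[
M(s,t)=\max\{\langle\Xc,\Yc\rangle:\ \sigma(\Xc)=s,\ \sigma(\Yc)=t\}.
\]
It is nonnegative, since $\Yc$ can be replaced with $-\Yc$. For admissible $s,t$ we set
\[
B(s,t)=\frac12\int_0^\infty\min_{1\le d\le D}\big\|s^{(d)}\wedge(t^{(d)}/x)\big\|_2^2\,dx,
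\]
and we define $B'(s,t)$ in the same way with the minimum restricted to $d<D$. These quantities are positively homogeneous of degree one in each argument.

By (\ref{id}), $B(s,t)\le\min_d\langle s^{(d)},t^{(d)}\rangle$. Equality holds only when a single mode realizes the minimum in the integrand for every $x$.

\subsection{Tensors with a free block support}

The spectrum of an orthogonally decomposable tensor is easy to compute because its rank one terms are orthogonal in every mode. Orthogonality in two modes is enough for this purpose, and it allows many more terms.

Fix an odd integer $k$ and identify $\Zb_k$ with $\{0,\ldots,k-1\}$. Set
\[
E_z^{(d)}=\operatorname{span}\{e_i:\ i\equiv z \bmod k\}\subset\Rb^{n_d},\qquad
\Omega=\{\omega\in\Zb_k^D:\ \omega_1+\cdots+\omega_D=0\}.
\]
Since $D\ge3$, any two coordinates of $\omega\in\Omega$ take each pair of values equally often. Choose $v\in\{1,-1,-2\}^D$ with sum zero. Its entries are invertible modulo $k$. The cosets of $\Zb_kv$ therefore partition $\Omega$ into $k^{D-2}$ sets, which we call \emph{lines}, and on a line each coordinate takes each value exactly once.

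\begin{lemma}\label{free}
Let $\Xc=\sum_\omega c_\omega\,u_\omega^{(1)}\otimes\cdots\otimes u_\omega^{(D)}$, where $\omega$ runs over a subset of $\Omega$ and $u_\omega^{(d)}$ is a unit vector of $E^{(d)}_{\omega_d}$. Then
\[
\rho_d(\Xc)=\sum_\omega c_\omega^2\,u_\omega^{(d)}u_\omega^{(d)\top}\qquad\text{for all }d.
\]
\end{lemma}

\begin{proof}
Two distinct points of $\Omega$ differ in some coordinate other than $d$. The corresponding factors are orthogonal, so all cross terms vanish. \qed
\end{proof}

The factors will be chosen with the following standard consequence of Horn's theorem \cite{Horn}. That theorem says that if a real vector $\lambda$ majorizes $w$, then some real symmetric matrix has eigenvalues $\lambda$ and diagonal $w$.

\begin{lemma}\label{horn}
Let $S\ne0$ be positive semidefinite of rank at most $N$. Let $w_1,\ldots,w_R\in[0,\tr S/N]$ have sum $\tr S$. Then $S=\sum_jw_ju_ju_j^\top$ for some unit vectors $u_j$ in the range of $S$.
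\end{lemma}

\begin{proof}
Necessarily $R\ge N$. For $j\le N$, the $j$ largest eigenvalues of $S$ have sum at least $j\tr S/N$. Hence the nonzero eigenvalues, padded with zeros to length $R$, majorize $w$. The matrix given by Horn's theorem can be written $F^\top F$ with $FF^\top=S$. The columns of $F$ lie in the range of $S$ and have squared norms $w_j$. \qed
\end{proof}

\section{Sharp results on the spectrum}

This section proves the inequality and then constructs extremal tensors.

\subsection{A technical prerequisite: pairs of probability vectors}

For nonnegative vectors $\lambda,\mu$ of equal length, define
\[
m_{\lambda,\mu}(y)=\sum_i\min(\lambda_i,y\mu_i),\qquad y>0.
\]
Adding coordinates together, in the same way in $\lambda$ and $\mu$, can only increase this function. By (\ref{id}),
\begin{equation}\label{aff}
\sum_i\sqrt{\lambda_i\mu_i}=\frac12\int_0^\infty m_{\lambda,\mu}(x^{-2})\,dx .
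\end{equation}
The next lemma contains Blackwell's theorem \cite{Blackwell} and the lattice property of experiments with two hypotheses, see \cite{Torgersen}. We include the short proofs.

\begin{lemma}\label{blackwell}
All vectors in this lemma are probability vectors.
\begin{enumerate}
\item[(i)] If $m_{p,q}\le m_{\lambda,\mu}$, then $Kp=\lambda$ and $Kq=\mu$ for some stochastic matrix $K$.
\item[(ii)] Given finitely many pairs $(\lambda^{(d)},\mu^{(d)})$, there is a pair $(p,q)$, called their \emph{join}, with $m_{p,q}=\min_dm_{\lambda^{(d)},\mu^{(d)}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set of all $(Kp,Kq)$ is compact and convex. Its support function at $(a,b)$ is $\sum_j\phi(p_j,q_j)$, where $\phi(u,v)=\max_i(a_iu+b_iv)$. The function $\phi$ is convex, homogeneous and piecewise linear. On the nonnegative quadrant it is therefore a linear form minus a nonnegative combination of functions $\min(u,yv)$. The hypothesis gives
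\[
\langle a,\lambda\rangle+\langle b,\mu\rangle\le\sum_i\phi(\lambda_i,\mu_i)\le\sum_j\phi(p_j,q_j),
\]
so $(\lambda,\mu)$ belongs to the set.

(ii) The minimum $m$ is concave and piecewise affine. It is at most $\min(1,y)$ and is constant for large $y$. Suppose its slope drops by $q_j$ at the point $y_j$, and put $p_j=y_jq_j$. Then $m(y)=\sum_j\min(p_j,yq_j)$, with $\sum_jp_j\le1$ and $\sum_jq_j\le1$. Append the two coordinates $(1-\sum_jp_j,0)$ and $(0,1-\sum_jq_j)$, which contribute nothing to $m_{p,q}$. \qed
\end{proof}

\begin{lemma}\label{coupling}
Let $(\lambda^{(d)},\mu^{(d)})$ be finitely many pairs of probability vectors, of lengths $N_d$. There are $L\le1+2\sum_dN_d$ nonzero pairs $(p_\ell,q_\ell)$ of nonnegative numbers, and labels $g_d(\ell)\in\{0,\ldots,N_d-1\}$, such that
\begin{gather}
\sum_{\ell:\,g_d(\ell)=g}(p_\ell,q_\ell)=(\lambda_g^{(d)},\mu_g^{(d)})\qquad\text{for all }d,g,\label{marg}\\
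\sum_\ell\sqrt{p_\ell q_\ell}=\frac12\int_0^\infty\min_dm_{\lambda^{(d)},\mu^{(d)}}(x^{-2})\,dx.\label{val}
\end{gather}
\end{lemma}

\begin{proof}
Let $(p,q)$ be the join, and let $K_d$ be a stochastic matrix sending it to $(\lambda^{(d)},\mu^{(d)})$. For each $j$ and each tuple of labels $(g_d)$, form the pair $(p_j,q_j)\prod_dK_d(g_d,j)$. These pairs satisfy (\ref{marg}), and they satisfy (\ref{val}) by (\ref{aff}).

If each pair is multiplied by its own nonnegative coefficient, then (\ref{marg}) and (\ref{val}) become $1+2\sum_dN_d$ linear equations in the coefficients. By Carath\'eodory's theorem for cones, they have a nonnegative solution with at most that many nonzero entries. \qed
\end{proof}

\subsection{The inequality}

We prove a slightly stronger form of (\ref{new}), which will be needed in Section \ref{secholder}. For a tuple $u$ of nonnegative vectors, let
\[
\kappa(u)=\max\{\|\Zc\|_F^2:\ \sigma^{(d)}(\Zc)\le u^{(d)}\text{ for all }d\}.
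\]

\begin{theorem}\label{main}
Let $\Xc,\Yc$ be tensors with spectra $s,t$. Then
\[
\langle\Xc,\Yc\rangle\ \le\ \frac12\int_0^\infty\kappa\big(s\wedge(t/x)\big)\,dx\ \le\ B(s,t).
\]
\end{theorem}

\begin{proof}
The second inequality holds because $\kappa(u)\le\min_d\|u^{(d)}\|_2^2$.

For the first, consider the compact set
\[
\mathcal K=\{\Zc:\ \sigma^{(d)}(\Zc)\le t^{(d)}\text{ for all }d\},
\]
which contains $0$ and $\Yc$. It is stable under $\Zc\mapsto\Zc\times_dA$ when $A$ is a contraction. Indeed, this operation multiplies every matricization by a contraction, on the left or on the right, and so increases no singular value. For $x>0$ put
\[
G(x)=\max_{\Zc\in\mathcal K}\Big\{\langle\Xc,\Zc\rangle-\frac{\|\Zc\|_F^2}{2x}\Big\}.
\]

Fix $x$ and a maximizer $\Zc$. For a mode $d$, a unit vector $v$ and $0\le\theta\le1$, the tensor $\Zc\times_d(I-\theta vv^\top)$ lies in $\mathcal K$. The derivative of the objective at $\theta=0$ is thus nonpositive, which reads
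\[
\|v^\top\Zc_{(d)}\|_2^2\le x\,\langle v^\top\Xc_{(d)},v^\top\Zc_{(d)}\rangle .
\]
Hence $\|v^\top\Zc_{(d)}\|_2\le x\|v^\top\Xc_{(d)}\|_2$ for every $v$, and the Courant--Fischer formula gives $\sigma^{(d)}(\Zc)\le xs^{(d)}$. Together with $\Zc\in\mathcal K$, this yields
\begin{equation}\label{key}
\|\Zc/x\|_F^2\le\kappa\big(s\wedge(t/x)\big).
\end{equation}

Since $\mathcal K$ is bounded, $G$ is locally Lipschitz on $(0,\infty)$. The function $x'\mapsto\langle\Xc,\Zc\rangle-\|\Zc\|_F^2/(2x')$ lies below $G$ and touches it at $x$. So if $G$ is differentiable at $x$, then by (\ref{key}),
\[
G'(x)=\frac{\|\Zc\|_F^2}{2x^2}\le\frac12\,\kappa\big(s\wedge(t/x)\big).
\]
We have $0\le G(x)\le x\|\Xc\|_F^2/2$, so $G(0+)=0$. Also $G(x)\ge\langle\Xc,\Yc\rangle-\|\Yc\|_F^2/(2x)$. Integrating $G'$ over $(0,\infty)$ finishes the proof. \qed
\end{proof}

\begin{example}
Call a normalized tuple \emph{flat of ranks} $(r_d)$ if its $d$th vector has $r_d$ equal nonzero entries. If $s,t$ are flat of ranks $(r_d)$ and $(r_d')$, then (\ref{id}) gives
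\begin{equation}\label{flat}
B(s,t)^2=\min_d\Big(1\wedge\frac{r_d'}{r_d}\Big)\cdot\min_d\Big(1\wedge\frac{r_d}{r_d'}\Big).
\end{equation}
The square of the bound (\ref{old}) is the smaller of these two factors. For instance, let
\[
\Xc=n^{-1/2}\sum_ie_0\otimes e_i\otimes e_i,\qquad \Yc=n^{-1/2}\sum_ie_i\otimes e_0\otimes e_i .
\]
Then $\langle\Xc,\Yc\rangle=B=1/n$, whereas (\ref{old}) gives $1/\sqrt n$.
\end{example}

\begin{remark}
The theorem does not extend to arbitrary families of matricizations. The tensors $\frac1n\sum_{i,j}e_i\otimes e_i\otimes e_j\otimes e_j$ and $\frac1n\sum_{i,j}e_i\otimes e_j\otimes e_i\otimes e_j$ have scalar product $1/n$. Formula (\ref{flat}), applied to the matricizations $12|34$ and $13|24$, would give $1/n^2$.
\end{remark}

\subsection{Exact attainment}

\begin{theorem}\label{exact}
Let $s,t$ be admissible.
\begin{enumerate}
\item[(i)] Suppose $n_D=n$. The maximum of $\langle\Xc,\Yc\rangle$, subject to $\sigma^{(d)}(\Xc)=s^{(d)}$ and $\sigma^{(d)}(\Yc)=t^{(d)}$ for all $d<D$, equals $B'(s,t)$.
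\item[(ii)] Let $k$ be an odd common divisor of the $n_d$ with $k^{D-1}>2\sum_dn_d$. Suppose all $s^{(d)}$ and $t^{(d)}$ are constant on each block $\{gk,\ldots,gk+k-1\}$. Then $s,t$ are feasible and $M(s,t)=B(s,t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{main}. By homogeneity we may take $s,t$ normalized. Put $\lambda^{(d)}=(s^{(d)})^2$ and $\mu^{(d)}=(t^{(d)})^2$.

(i) Apply Lemma \ref{coupling} to the pairs with $d<D$. Add together the pairs $(p_\ell,q_\ell)$ that have the same labels. By the Cauchy--Schwarz inequality, we still have $\sum_\ell\sqrt{p_\ell q_\ell}\ge B'(s,t)$. Let $\Xc$ and $\Yc$ have entries $\sqrt{p_\ell}$ and $\sqrt{q_\ell}$ at the position
\[
\Big(g_1(\ell),\ldots,g_{D-1}(\ell),\ \sum_{d<D}g_d(\ell)\bmod n_D\Big),
\]
and zeros elsewhere. For $d<D$, no mode-$d$ fibre contains two such positions, because $n_d\le n_D$. So $\rho_d(\Xc)=\diag(\lambda^{(d)})$ and $\rho_d(\Yc)=\diag(\mu^{(d)})$ by (\ref{marg}), and $\langle\Xc,\Yc\rangle\ge B'(s,t)$.

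(ii) Apply Lemma \ref{coupling} to the block sums
\begin{equation}\label{blocks}
\bar\lambda_g^{(d)}=\sum_{z=0}^{k-1}\lambda^{(d)}_{gk+z},\qquad
\bar\mu_g^{(d)}=\sum_{z=0}^{k-1}\mu^{(d)}_{gk+z}.
\end{equation}
Here they have the same functions $m$ as the original vectors, so (\ref{val}) equals $B(s,t)$. As $L\le1+2\sum_dn_d/k\le k^{D-2}$, we can choose distinct lines $\Lambda_1,\ldots,\Lambda_L$ of $\Omega$. Set
\[
\Xc=\sum_\ell\sum_{\omega\in\Lambda_\ell}\sqrt{p_\ell/k}\ \bigotimes_{d=1}^De_{g_d(\ell)k+\omega_d},
\]
and define $\Yc$ likewise with $q_\ell$. By Lemma \ref{free} and (\ref{marg}), the spectra are $s$ and $t$. The scalar product is $\sum_\ell\sqrt{p_\ell q_\ell}=B(s,t)$. \qed
\end{proof}

Let $s^{[k]}$ be obtained from $s$ by replacing each entry $a$ with $k$ copies of $a/\sqrt k$. Splitting both $s$ and $t$ in this way changes neither (\ref{old}) nor (\ref{new}). Among all bounds with this invariance, (\ref{new}) is the smallest at every point.

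\begin{corollary}
Suppose that $\langle\Xc,\Yc\rangle\le\Phi(\sigma(\Xc),\sigma(\Yc))$ in all formats with $D$ modes, and that $\Phi(s^{[k]},t^{[k]})=\Phi(s,t)$ for all $k$. Then $\Phi(s,t)\ge B(s,t)$ for all feasible $s,t$.
\end{corollary}

\begin{proof}
For large odd $k$, Theorem \ref{exact}(ii) gives $M(s^{[k]},t^{[k]})=B(s^{[k]},t^{[k]})=B(s,t)$. \qed
\end{proof}

\subsection{Arbitrary spectra}

We now prescribe all $D$ modes exactly and assume nothing about multiplicities.

\begin{theorem}\label{spread}
Let $s,t$ be normalized. Let $\gamma$ be the square of the largest entry occurring in $s$ or $t$, and put $\eta=Dn^{1/(D-1)}\gamma$. If $\eta\le1/22$, then $s$ and $t$ are feasible. Whenever they are feasible,
\[
B(s,t)-33\,\eta\ \le\ M(s,t)\ \le\ B(s,t).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{main}. If $\eta>1/22$ the lower bound is trivial, since $B\le1$ and $M\ge0$. So assume $\eta\le1/22$.

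Let $k$ be the least odd integer with $k^{D-1}\ge8D^2n$. Since $8D^2\le9^{D-1}$, we have $k\le11n^{1/(D-1)}$, and thus
\[
\delta:=Dk\gamma\le11\eta\le1/2 .
\]
As $\gamma\ge1/n$, this forces $k\le n$. Then $N=\lceil n/k\rceil\le2n/k$, so
\begin{equation}\label{room}
k^{D-2}\ge4D^2N .
\end{equation}
We shall use a few lines of $\Omega$ to produce the scalar product, and the rest of $\Omega$ to make the spectra exact.

\smallskip\noindent\emph{Step 1: coupling the blocks.}
Pad $\lambda^{(d)}=(s^{(d)})^2$ and $\mu^{(d)}=(t^{(d)})^2$ with zeros to length $Nk$, and apply Lemma \ref{coupling} to the block sums (\ref{blocks}). Forming block sums can only increase the functions $m$, so $\sum_\ell\sqrt{p_\ell q_\ell}\ge B(s,t)$.

Discard every $\ell$ for which some label $g_d(\ell)$ is $0$. Each block has mass at most $k\gamma$. The discarded $p_\ell$ therefore sum to at most $\delta$, and so do the discarded $q_\ell$. Multiply the remaining pairs by $1-2\delta$, and call them again $(p_\ell,q_\ell)$, $\ell=1,\ldots,L$. Then $L\le(2D+1)N$, and the Cauchy--Schwarz inequality gives
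\begin{equation}\label{overlap}
\sum_\ell\sqrt{p_\ell q_\ell}\ge(1-2\delta)(B(s,t)-\delta)\ge B(s,t)-3\delta .
\end{equation}
The missing mass $\varepsilon=1-\sum_\ell p_\ell$ is at least $2\delta$.

\smallskip\noindent\emph{Step 2: the main part.}
By (\ref{room}) we can choose distinct lines $\Lambda_1,\ldots,\Lambda_L$. Shift all labels down by one and set
\[
\Xc_0=\sum_\ell\sum_{\omega\in\Lambda_\ell}\sqrt{p_\ell/k}\ \bigotimes_{d=1}^De_{(g_d(\ell)-1)k+\omega_d}.
\]
These indices are below $n_d$, because block $g_d(\ell)$ has positive mass for $\lambda^{(d)}$ or $\mu^{(d)}$. By Lemma \ref{free}, $\rho_d(\Xc_0)$ is diagonal. Its entry at $gk+z$ is
\[
\frac1k\sum_{\ell:\,g_d(\ell)=g+1}p_\ell\ \le\ \frac{\bar\lambda^{(d)}_{g+1}}{k}\ \le\ \lambda^{(d)}_{gk+z},
\]
where $\bar\lambda^{(d)}_N=0$ and the last step uses that $\lambda^{(d)}$ is nonincreasing. Hence
\begin{equation}\label{residual}
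\diag\big((s^{(d)})^2\big)-\rho_d(\Xc_0)=\sum_{z\in\Zb_k}S_{d,z},
\end{equation}
where $S_{d,z}$ is positive semidefinite with range in $E_z^{(d)}$. Its rank is at most $N$, and
\[
\tr S_{d,z}=\sum_g\lambda^{(d)}_{gk+z}-\frac{1-\varepsilon}k .
\]
The sum over $g$ is nonincreasing in $z$ and has average $1/k$. Its values at $z=0$ and $z=k-1$ differ by at most $\gamma$, since $\lambda^{(d)}_{gk+k-1}\ge\lambda^{(d)}_{(g+1)k}$. We may therefore write
\begin{equation}\label{traces}
\tr S_{d,z}=\frac\varepsilon k\,(1+b_d(z)),\qquad\sum_zb_d(z)=0,\qquad|b_d(z)|\le\frac{k\gamma}\varepsilon\le\frac1{2D}.
\end{equation}

\smallskip\noindent\emph{Step 3: weights on the unused lines.}
Let $\Omega'=\Omega\setminus\bigcup_\ell\Lambda_\ell$. Each slice $\Omega'_{d,z}=\{\omega\in\Omega':\omega_d=z\}$ has $R=k^{D-2}-L$ points. By (\ref{room}), $R\ge(4D^2-2D-1)N$, which implies
\[
R\ge2(D-1)L\qquad\text{and}\qquad R\ge4N .
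\]
Consider the space of tuples $h=(h_1,\ldots,h_D)$ of real functions on $\Zb_k$, each with sum zero, under the supremum norm. Define
\[
(Th)_d(z)=\frac1R\sum_{\omega\in\Omega'_{d,z}}\ \sum_{d'\ne d}h_{d'}(\omega_{d'}).
\]
All slices have the same size, so $T$ maps this space into itself. For $d'\ne d$, the sum of $h_{d'}(\omega_{d'})$ over the full slice $\{\omega\in\Omega:\omega_d=z\}$ is zero, and exactly $L$ points of that slice were removed. Thus $\|T\|\le(D-1)L/R\le1/2$.

The equation $h+Th=b$ consequently has a solution with $\|h\|_\infty\le2\|b\|_\infty\le1/D$. Put
\[
w_\omega=\frac\varepsilon{kR}\Big(1+\sum_dh_d(\omega_d)\Big),\qquad\omega\in\Omega' .
\]
By (\ref{traces}), for all $d$ and $z$,
\[
\sum_{\omega\in\Omega'_{d,z}}w_\omega=\tr S_{d,z},\qquad
0\le w_\omega\le\frac{2\varepsilon}{kR}\le\frac{\varepsilon}{2kN}\le\frac{\tr S_{d,z}}N .
\]

\smallskip\noindent\emph{Step 4: completion.}
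Lemma \ref{horn}, applied to each $S_{d,z}$, gives unit vectors $u_\omega^{(d)}\in E^{(d)}_{\omega_d}$ such that
\[
S_{d,z}=\sum_{\omega\in\Omega'_{d,z}}w_\omega\,u_\omega^{(d)}u_\omega^{(d)\top}.
\]
Let $\Xc_1=\sum_{\omega\in\Omega'}\sqrt{w_\omega}\,u_\omega^{(1)}\otimes\cdots\otimes u_\omega^{(D)}$. Lemma \ref{free} and (\ref{residual}) show that $\sigma(\Xc_0+\Xc_1)=s$.

Repeat Steps 2--4 with $q_\ell$ and $t$, keeping the same lines and labels. This produces $\Yc_0,\Yc_1$ with $\sigma(\Yc_0\pm\Yc_1)=t$ for both signs. Terms attached to different points of $\Omega$ are orthogonal, so
\[
\langle\Xc_0+\Xc_1,\Yc_0\pm\Yc_1\rangle=\sum_\ell\sqrt{p_\ell q_\ell}\ \pm\ \langle\Xc_1,\Yc_1\rangle .
\]
Choose the sign that makes the last term nonnegative. Then (\ref{overlap}) and $3\delta\le33\eta$ give the result. \qed
\end{proof}

For unit $n\times n\times n$ tensors whose singular values are at most $C/\sqrt n$, the theorem reads $0\le B-M\le99C^2/\sqrt n$.

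The scale $\gamma\asymp n^{-1/(D-1)}$ is the right one in both conclusions. For feasibility, a flat tuple of ranks $(n,r,\ldots,r)$ cannot occur when $r^{D-1}<n$. For the maximum, a gap independent of $n$ appears at this scale.

\begin{proposition}\label{threshold}
Let $r$ be a positive multiple of $6$ and let $n_1=\cdots=n_D=r^{D-1}$. There are normalized feasible $s,t$ with $\gamma=n^{-1/(D-1)}$ and
\[
B(s,t)^2=\frac23,\qquad M(s,t)^2\le\frac23-\frac1{12(D-2)} .
\]
\end{proposition}

\begin{proof}
Put $r'=3r/2$, a divisor of $n$. Let $s$ and $t$ be flat of ranks $(n,r',\ldots,r')$ and $(n,r,\ldots,r)$. Then $\gamma=1/r$, and $B^2=2/3$ by (\ref{flat}).

Given $n$ distinct tuples $(i_2(j),\ldots,i_D(j))$, form the tensor $n^{-1/2}\sum_je_j\otimes e_{i_2(j)}\otimes\cdots\otimes e_{i_D(j)}$. All its matrices $\rho_d$ are diagonal. The tuples of $\{0,\ldots,r-1\}^{D-1}$ give the spectrum $t$. A union of $n/r'$ cosets of the diagonal subgroup of $\Zb_{r'}^{D-1}$ gives $s$. So both are feasible.

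Now let $\Xc,\Yc$ be any tensors with these spectra. For $d\ge2$, let $V_d$ be the range of $\Xc_{(d)}$, which has dimension $r'$. Project $\Yc$ onto $\Rb^n\otimes V_2\otimes\cdots\otimes V_D$. This preserves $\langle\Xc,\Yc\rangle$ and increases neither the norm nor the ranks of $\Yc$. In suitable orthonormal bases of the $V_d$, the projected tensor vanishes whenever $i_d\ge r$ for some $d\ge2$.

View the squared entries of $\Xc$ in these bases as a probability distribution, and let $J$ count the modes $d\ge2$ with $i_d\ge r$. By the Cauchy--Schwarz inequality, $\langle\Xc,\Yc\rangle^2\le\mathbb P(J=0)$. Flatness of $s$ gives $\mathbb EJ=(D-1)/3$. Each mode-$1$ fibre of $\Xc$ has squared norm at most $1/n$, so $\mathbb P(J=D-1)\le(r/2)^{D-1}/n\le1/4$. From $J\le(D-2)\mathbf 1_{J\ge1}+\mathbf 1_{J=D-1}$ we obtain
\[
\mathbb P(J\ge1)\ge\frac{(D-1)/3-1/4}{D-2}=\frac13+\frac1{12(D-2)},
\]
which proves the claim. \qed
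\end{proof}

So some error term is unavoidable in Theorem \ref{spread}. We do not know whether its linear dependence on $\eta$ is optimal.

\section{Applications to duality and to quantum states}

\subsection{Conjugates of functions of the spectrum}

For matrices, the conjugate of $f\circ\sigma$ is found by conjugating $f$ with respect to the pairing $\langle s,t\rangle$ \cite{Lewis}. In \cite{CW2} this is extended to orthogonally decomposable tensors. For general tensors, the pairing is replaced with $B$.

\begin{corollary}
Let $f$ be any function from admissible tuples to $\Rb\cup\{+\infty\}$. Then
\[
(f\circ\sigma)^*(\Xc)\le\sup_t\,\{B(\sigma(\Xc),t)-f(t)\}.
\]
If $n_D=n$ and $f$ does not depend on the last mode, then for every admissible $s$,
\[
\sup\{(f\circ\sigma)^*(\Xc):\ \sigma^{(d)}(\Xc)=s^{(d)}\text{ for }d<D\}=\sup_t\,\{B'(s,t)-f(t)\}.
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{main}. For the second, exchange the two suprema and use Theorem \ref{exact}(i). \qed
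\end{proof}

\subsection{H\"older inequalities}\label{secholder}

H\"older's inequality for Schatten norms is the best known consequence of the matrix inequality. For tensors, the two factors may weight the modes differently, and one mode may have exponents outside the H\"older range. The next theorem finds all valid choices.

\begin{theorem}
Let $a,b\in\Rb^D$ be probability vectors, let $\alpha_d,\beta_d\in(0,\infty]$, and put
\[
c_d=a_d\Big(\frac1{\alpha_d}-\frac12\Big)+b_d\Big(\frac1{\beta_d}-\frac12\Big).
\]
The inequality
\[
\langle\Xc,\Yc\rangle\le\prod_{d=1}^D\|\sigma^{(d)}(\Xc)\|_{\alpha_d}^{a_d}\ \|\sigma^{(d)}(\Yc)\|_{\beta_d}^{b_d}
\]
holds for all tensors of all formats with $D$ modes if and only if $c_d+c_{d'}\ge0$ for all $d\ne d'$.
\end{theorem}

\begin{proof}
Write $\Pi(\Xc,\Yc)$ for the right side. For necessity, let $\Xc=\Yc$ be the matrix $I_r/\sqrt r$ placed in modes $d,d'$, the other modes having dimension one. The inequality becomes $1\le r^{c_d+c_{d'}}$.

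For sufficiency, we first treat two equal tensors. Let $\|\Zc\|_F=1$, and let $H_d$ be the Shannon entropy of $\sigma^{(d)}(\Zc)^2$. Jensen's inequality gives $\log\|\sigma^{(d)}(\Zc)\|_\alpha\ge(1/\alpha-1/2)H_d$, so
\[
\log\Pi(\Zc,\Zc)\ge\sum_dc_dH_d .
\]
Subadditivity of the von Neumann entropy \cite{AL}, applied to the modes other than $d$, gives $H_d\le\sum_{d'\ne d}H_{d'}$. If some $c_d$ is negative, all the others are at least $|c_d|$. Hence $\sum_dc_dH_d\ge0$ in every case. By homogeneity, $\|\Zc\|_F^2\le\Pi(\Zc,\Zc)$ for all $\Zc$.

Now let $\Xc,\Yc$ be unit tensors with spectra $s,t$, and put $\Pi=\Pi(\Xc,\Yc)$. We may assume $\Pi<1$ and $\langle\Xc,\Yc\rangle>0$. If $\sigma(\Zc)\le s\wedge(t/x)$, then $\|\Zc\|_F^2\le\Pi(\Zc,\Zc)\le\Pi/x$. The first inequality of Theorem \ref{main} yields
\[
\langle\Xc,\Yc\rangle\le\frac12\int_0^\infty\min\Big(1,\frac\Pi x,\frac1{x^2}\Big)dx=\Pi\Big(1+\log\frac1\Pi\Big).
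\]
The logarithm is removed by the usual tensor power argument. Replacing $\Xc$ and $\Yc$ with their $j$th Kronecker powers raises both $\langle\Xc,\Yc\rangle$ and $\Pi$ to the power $j$. So $\langle\Xc,\Yc\rangle\le\Pi\,(1+j\log(1/\Pi))^{1/j}$, and we let $j\to\infty$. \qed
\end{proof}

For example, for every mode $d_0$,
\[
\langle\Xc,\Yc\rangle\le\Big(\prod_d\|\sigma^{(d)}(\Xc)\|_1\Big)^{1/D}\,\|\sigma^{(d_0)}(\Yc)\|_{2D/(D-2)},
\]
and the exponent $2D/(D-2)$ cannot be increased. The first factor is at most the norm $\frac1D\sum_d\|\sigma^{(d)}(\Xc)\|_1$ used for recovery in \cite{CW2}.

\subsection{Quantum states with prescribed local spectra}

A state on $\mathbb C^{n_1}\otimes\cdots\otimes\mathbb C^{n_D}$ is a positive semidefinite matrix $\rho$ of trace one. Its local spectra are the nonincreasing eigenvalue lists of its one-mode partial traces $\rho_1,\ldots,\rho_D$. We identify probability vectors with diagonal states. By a \emph{divergence} we mean any function of two states that does not increase when one completely positive trace preserving map is applied to both. Examples are the relative entropy, the trace distance, and minus the fidelity $\tr|\rho^{1/2}\tau^{1/2}|$.

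For one party, the extreme values of these three quantities at fixed spectra are known \cite{MMPZ,ZF}. For several parties, we show that a single pair of states minimizes all divergences at once.

\begin{theorem}
Let $\lambda^{(d)},\mu^{(d)}\in\Rb^{n_d}$ be nonincreasing probability vectors, with join $(p,q)$. There are diagonal states $\rho^\circ,\tau^\circ$ with local spectra $(\lambda^{(d)})$ and $(\mu^{(d)})$ that have the following property. Every pair $(\rho,\tau)$ with these local spectra is mapped to $(\rho^\circ,\tau^\circ)$ by a measurement in a product basis followed by a stochastic matrix.

For every divergence $\Delta$, the minimum of $\Delta(\rho,\tau)$ over such pairs is $\Delta(\rho^\circ,\tau^\circ)=\Delta(p,q)$. In particular, the largest fidelity is exactly $B(\sqrt\lambda,\sqrt\mu)$.
\end{theorem}

\begin{proof}
We claim that $\mathbb C^{n_d}$ has an orthonormal basis in which the diagonals $u,v$ of $\rho_d,\tau_d$ satisfy $m_{u,v}\le m_{\lambda^{(d)},\mu^{(d)}}$. By continuity and compactness of the unitary group, we may assume that $\tau_d$ is invertible. We use the basis of Fuchs and Caves \cite{FC}, which is an eigenbasis of
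\[
A=\tau_d^{-1/2}\big(\tau_d^{1/2}\rho_d\tau_d^{1/2}\big)^{1/2}\tau_d^{-1/2}.
\]
Since $\rho_d=A\tau_dA$, we have $u_j=a_j^2v_j$, where the $a_j$ are the eigenvalues of $A$. Therefore
\[
m_{u,v}(y)=\tr C,\qquad\text{where}\quad C=\tau_d^{1/2}\min(A^2,y)\,\tau_d^{1/2}.
\]
Now $C\preceq y\tau_d$ and $C\preceq\tau_d^{1/2}A^2\tau_d^{1/2}$. The last matrix has the same eigenvalues as $A\tau_dA=\rho_d$. So the ordered eigenvalues of $C$ are bounded by $\lambda^{(d)}\wedge y\mu^{(d)}$, and the claim follows.

Let $P,Q$ be the diagonals of $\rho,\tau$ in the product of these bases. Their mode-$d$ marginals are the vectors $u,v$ above. Hence
\[
m_{P,Q}\le\min_dm_{\lambda^{(d)},\mu^{(d)}}=m_{p,q},
\]
and by Lemma \ref{blackwell} a stochastic matrix sends $(P,Q)$ to $(p,q)$.

Let $K_d$ be a stochastic matrix sending $(p,q)$ to $(\lambda^{(d)},\mu^{(d)})$. The stochastic matrix with entries $\prod_dK_d(i_d,j)$ sends $(p,q)$ to a diagonal pair $(\rho^\circ,\tau^\circ)$. This pair has the required local spectra and does not depend on $(\rho,\tau)$. We conclude that
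\[
\Delta(\rho,\tau)\ge\Delta(p,q)\ge\Delta(\rho^\circ,\tau^\circ).
\]
Taking $(\rho,\tau)=(\rho^\circ,\tau^\circ)$ shows that the last two terms are equal. The value of the fidelity follows from (\ref{aff}). \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} H. Araki and E. H. Lieb, \emph{Entropy inequalities}, Comm. Math. Phys. 18 (1970).

\bibitem{Blackwell} D. Blackwell, \emph{Equivalent comparisons of experiments}, Ann. Math. Statist. 24 (1953).

\bibitem{CW1} S. Chr\'etien and T. Wei, \emph{Von Neumann's inequality for tensors}, arXiv:1502.01616.

\bibitem{CW2} S. Chr\'etien and T. Wei, \emph{Convex recovery of tensors using nuclear norm penalization}, arXiv:1506.02520.

\bibitem{CW3} S. Chr\'etien and T. Wei, \emph{On the subdifferential of symmetric convex functions of the spectrum for symmetric and orthogonally decomposable tensors}, arXiv:1606.09471.

\bibitem{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle, \emph{A multilinear singular value decomposition}, SIAM J. Matrix Anal. Appl. 21 (2000).

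\bibitem{DSD} I. Domanov, A. Stegeman and L. De Lathauwer, \emph{On the largest multilinear singular values of higher-order tensors}, SIAM J. Matrix Anal. Appl. 38 (2017).

\bibitem{Franz} M. Franz, \emph{Moment polytopes of projective $G$-varieties and tensor products of symmetric group representations}, J. Lie Theory 12 (2002).

\bibitem{FC} C. A. Fuchs and C. M. Caves, \emph{Mathematical techniques for quantum communication theory}, Open Syst. Inf. Dyn. 3 (1995).

\bibitem{HKU} W. Hackbusch, D. Kressner and A. Uschmajew, \emph{Perturbation of higher-order singular values}, SIAM J. Appl. Algebra Geom. 1 (2017).

\bibitem{HU} W. Hackbusch and A. Uschmajew, \emph{On the interconnection between the higher-order singular values of real tensors}, Numer. Math. 135 (2017).

\bibitem{Horn} A. Horn, \emph{Doubly stochastic matrices and the diagonal of a rotation matrix}, Amer. J. Math. 76 (1954).

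\bibitem{Klyachko} A. Klyachko, \emph{Quantum marginal problem and representations of the symmetric group}, arXiv:quant-ph/0409113.

\bibitem{Lewis} A. S. Lewis, \emph{The convex analysis of unitarily invariant matrix functions}, J. Convex Anal. 2 (1995).

\bibitem{MMPZ} D. Markham, J. A. Miszczak, Z. Pucha{\l}a and K. \.Zyczkowski, \emph{Quantum state discrimination: a geometric approach}, Phys. Rev. A 77 (2008).

\bibitem{Torgersen} E. Torgersen, \emph{Comparison of Statistical Experiments}, Cambridge University Press, 1991.

\bibitem{vN} J. von Neumann, \emph{Some matrix inequalities and metrization of matrix space}, Tomsk Univ. Rev. 1 (1937).

\bibitem{ZF} L. Zhang and S.-M. Fei, \emph{Quantum fidelity and relative entropy between unitary orbits}, J. Phys. A 47 (2014).

\end{thebibliography}

\end{document}
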